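# A Zero–One Law for Resonance in Output Regulation with Bounded Finite-Mode Exogenous Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study which imaginary-axis zeros of a linear plant obstruct output regulation when the exogenous signal is non-smooth and non-periodic. The generator is assumed to be bounded, with bounded inverse. If it switches among finitely many distinguishable modes, we prove that only two cases occur. Either the switching is periodic up to isolated defects, and the resonant frequencies lie in finitely many arithmetic progressions, or almost every frequency is resonant. If the plant has a resonant zero and a generic disturbance matrix, no input achieves regulation with a bounded state. We then study the exceptional frequencies. A compact set strictly between zero and the Nyquist frequency is uniformly non-resonant for some multilevel pulse train of positive entropy if and only if it is a Beurling–Carleson set. Finally, a circuit example exhibits a non-periodic square wave that has only isolated resonances, but resonates at almost every frequency after sampling with any rational period.

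## I. Introduction

In classical output regulation, solvability depends on keeping the zeros of the plant away from the finitely many eigenvalues of the exosystem [3]. The theory has been extended to periodic systems [4] and to systems with periodic jumps [5]. For a time-invariant plant and a periodic exosystem, the forbidden locations still form a discrete set.

Niu, Astolfi and Scarciotti [1] removed periodicity and smoothness by using the explicit generator
$$\omega(t)=\Lambda(t)\omega_0,\qquad \Lambda(t)\in\mathbb R^{\nu\times\nu},\quad t\ge0. \tag{1}$$
They call plant and generator non-resonant if
$$\Omega(t)=\int_0^t\big(\Lambda(\tau)\Lambda(t)^{-1}\big)^{\top}\otimes e^{A_z(t-\tau)}\,d\tau \tag{2}$$
is bounded, where the eigenvalues of $A_z$ are the plant zeros. The test that they offer for this condition is that the plant be minimum phase. Solvability is studied further in [2], and limits on robust internal models are obtained in [6].

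This article asks how far the minimum-phase test can be relaxed. For bounded generators, zeros in the open right half-plane can be handled by stable inversion [7]. What remains is the imaginary axis, where lossless resonant traps and undamped vibration absorbers place zeros for all values of their parameters. One might expect that, at least for quasi-periodic switching, most of the axis is harmless. We show that for generators with finitely many modes the opposite holds.

The closest earlier results come from function theory. Szegő [8] and Duffin and Schaeffer [9] showed that a power series with finitely many distinct coefficients has eventually periodic coefficients if it continues across an arc, or is bounded in a sector. Extensions to integral bounds on an arc, and to stationary processes with a spectral gap, are given in [10], [11]. For a scalar pulse train that is not eventually periodic, [9] and Baire's theorem imply that (2) is unbounded for a dense set of imaginary zeros. These arc conditions say nothing about the measure of that set. They also do not decide solvability, since the error only has to vanish asymptotically.

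Our proof borrows a scheme from the spectral theory of Jacobi matrices: the past determines the future, and a finite alphabet then forces periodicity. It is due to Kotani [12] and Remling [13], and was adapted to power series in [10]. We combine it with Privalov's sawtooth domain and with an energy estimate that counts the defects of periodicity.

*Contributions.* We first identify the set of frequencies that governs solvability, and show that for general bounded generators it is essentially arbitrary (Section III). We then prove the main result, a zero–one law for bounded finite-mode generators with an exact description of the two cases (Section IV). It covers matrix-valued generators and incommensurate dwell times. Next, we characterise the compact sets on which a pulse train of positive entropy can be uniformly non-resonant (Section V). Such sets can have Hausdorff dimension one, so "almost every" cannot be strengthened to a bound on the dimension of the exceptions. Finally, we show that finiteness of the modes cannot be dropped, even for square waves (Section VI).

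**Notation.** The imaginary unit is $\mathrm i$, and $|E|$ is the Lebesgue measure of $E$. The norm $\|\cdot\|$ is Euclidean or induced by it. A $G_\delta$ set is a countable intersection of open sets. The $2\pi$-periodic function $\sqcap$ equals $1$ on $[0,\pi)$ and $-1$ on $[\pi,2\pi)$.

## II. Preliminaries

Consider the single-input single-output plant
$$\dot x=Ax+Bu+P\omega,\qquad e=Cx+Du+Q\omega. \tag{3}$$
Throughout, $(A,B)$ is stabilisable and the transfer function from $u$ to $e$ is not identically zero. The zeros are the roots of $\det\begin{bmatrix}A-zI&B\\C&D\end{bmatrix}$.

*Assumption 1:* The function $\Lambda$ is piecewise continuous, right-continuous and invertible, with $\|\Lambda(t)\|\le\kappa$ and $\|\Lambda(t)^{-1}\|\le\kappa$ for all $t\ge0$.

The *full-information problem* of [1] asks for a law $u=Kx+\Gamma(t)\omega$, with $A+BK$ Hurwitz and $\Gamma$ bounded and piecewise continuous, such that $e(t)\to0$ for all initial conditions. Our negative results apply to a weaker requirement.

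*Definition 1:* The plant is *regulable* if, for every $\omega_0$, some initial state and some locally integrable input give a bounded $x$ and $e(t)\to0$.

Neither causality nor linearity is required. Under Assumption 1, solvability of either the full-information or the error-feedback problem of [1] implies regulability.

*Assumption 2 (Finitely many modes):* There are functions $\lambda_k:[0,\tau_k]\to\mathbb R^{\nu\times\nu}$ with $\tau_k>0$, $k=1,\dots,r$, and a *mode sequence* $q_0,q_1,\dots$ in $\{1,\dots,r\}$ such that, with $t_0=0$ and $t_{j+1}=t_j+\tau_{q_j}$,
$$\Lambda(t_j+s)=\lambda_{q_j}(s)\Lambda(t_j),\qquad 0\le s\le\tau_{q_j}.$$
Any two of the functions $\lambda_k$ differ at some point of their common domain.

This covers switched exosystems with finitely many modes and a fixed clock. It also covers hybrid exosystems $\dot\omega=S\omega$, $\omega^+=J\omega$, in which the dwell times and the jump matrices $J\neq I$ come from finite sets. A basic example is the *multilevel pulse train* $\Lambda(t)=y_{\lfloor t\rfloor}$, where $y_j$ takes finitely many positive values. Digital pulse width modulation has this form, after scaling time and adding an offset.

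*Definition 2:* An index $j$ is a *$p$-defect* if $q_{j+p}\ne q_j$. The mode sequence is *nearly periodic* if there are $p\ge1$ and $d\ge0$ such that, for every $\ell$, all but finitely many windows of $\ell$ consecutive indices contain at most $d$ $p$-defects.

A non-periodic sequence in which every finite word recurs infinitely often is never nearly periodic. Indeed, for each $p$ it has a $p$-defect, hence infinitely many. So some word contains more than $d$ of them, and that word recurs.

We will use the following technical result. Fix a compact set $E\subset\mathbb R$ with $|E|>0$ and diameter less than one. Let $\mathcal B_M$ be the set of measurable $g:\mathbb R\to\mathbb C$ such that $|g|\le M$ and
$$\Big|\int_{t'}^{t''}e^{-\mathrm i\beta t}g(t)\,dt\Big|\le M\qquad\text{for all }t'<t''\text{ and }\beta\in E.$$

*Lemma 1:* There is a linear map $g\mapsto g^\sharp$ on $\bigcup_M\mathcal B_M$ with the following properties.

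1. If $g\in\mathcal B_M$, then $g^\sharp$ is real-analytic on $\mathbb R$ and tends to zero at infinity. Its $L^2$ and $L^\infty$ norms are at most $8M$.
2. The map commutes with translations.
3. If $g_n,g\in\mathcal B_M$ and $g_n\to g$ pointwise, then $g_n^\sharp\to g^\sharp$ pointwise.
4. If $g^\sharp=0$ and $g=0$ on $(-\infty,0)$, then $g=0$ almost everywhere.

*Proof:* See the Appendix. ∎

Up to a constant factor, $g^\sharp$ is the output of an ideal filter with passband $E$. The set $E$ need not contain any interval. For matrices we apply the map entrywise, so $(gV)^\sharp=g^\sharp V$ for constant $V$.

## III. Solvability and the Resonance Set

*Definition 3:* For $\beta\in\mathbb R$, let
$$N_T(\beta)=\limsup_{t\to\infty}\Big\|\int_t^{t+T}e^{-\mathrm i\beta\tau}\Lambda(\tau)\,d\tau\Big\|,\qquad N(\beta)=\sup_{T>0}N_T(\beta).$$
The *resonance set* is $\mathcal R=\{\beta:N(\beta)=\infty\}$.

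Under Assumption 1, each $N_T$ is even and Lipschitz with constant $\kappa T^2/2$. Hence the sets $\{N\le M\}$ are closed, and $\mathcal R$ is a symmetric $G_\delta$ set. If $\Lambda(t)=e^{St}$, then $\mathrm i\mathcal R$ is the spectrum of $S$.

### A. Role of the Zeros

Let $z$ be a zero with $\operatorname{Re}z\ge0$, and let $[v\;\;v_0]$ be a nonzero left null vector of the matrix defining the zeros. Stabilisability gives $v_0\ne0$, so we take $v_0=1$. Then $v\ne0$, since otherwise $C=0$ and $D=0$. From $vA+C=zv$ and $vB+D=0$, every trajectory satisfies
$$\tfrac{d}{dt}(vx)=z\,vx+(vP+Q)\omega-e. \tag{4}$$
Put $\bar x=\limsup\|x(t)\|$ and $\bar e=\limsup|e(t)|$. If $z=\mathrm i\beta$, integration of (4) gives
$$\limsup_{t\to\infty}\Big|\int_t^{t+T}e^{-\mathrm i\beta\tau}(vP+Q)\omega(\tau)\,d\tau\Big|\le2\|v\|\bar x+T\bar e. \tag{5}$$

*Proposition 1:* Suppose Assumption 1 holds.

(i) Let $\mathrm i\beta$ be a zero with $\beta\in\mathcal R$. For each $Q$, the matrices $P$ for which the plant is regulable lie in a proper affine subspace. If $\nu=1$, regulability requires $vP+Q=0$.

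(ii) Suppose that $D\neq0$, or that $CB\neq0$ and $Q\Lambda$ is Lipschitz with piecewise continuous derivative. If every imaginary-axis zero is simple and lies outside $\mathrm i\mathcal R$, then the full-information problem is solvable for every $P$.

*Proof:* (i) Let $\mathcal V$ be the space of rows $L\in\mathbb C^{1\times\nu}$ for which $N(\beta)$ is finite when $\Lambda$ is replaced by $L\Lambda$. It is a proper subspace, because $\beta\in\mathcal R$. Applying (5) to a basis of vectors $\omega_0$ shows that regulability forces $vP+Q\in\mathcal V$. The rows $vP$ span $\mathbb C^{1\times\nu}$ as $P$ varies, and both claims follow.

(ii) Setting $e=0$ reduces (3) to its zero dynamics $\dot\zeta=A_z\zeta+G\omega$, with $G$ constant. We construct a bounded matrix solution of
$$\dot Z=A_zZ+G\Lambda+W,\qquad W(t)\to0.$$
It suffices to treat the spectral subspaces of $A_z$ separately and take real parts. On the hyperbolic part, take $W=0$ and integrate the stable modes forward and the unstable modes backward.

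For a simple eigenvalue $\mathrm i\beta$, we are given $h(t)=e^{-\mathrm i\beta t}L\Lambda(t)$ for some row $L$. We need $w(t)\to0$ such that $\int_0^t(h+w)$ is bounded. Since $N(\beta)<\infty$ and $h$ is bounded, there is $M$ with the following property: for every $\ell$, all sufficiently late integrals of $h$ over intervals of length at most $\ell$ have norm at most $M$. Partition the time axis into intervals whose lengths tend to infinity so slowly that this bound holds inside all but finitely many of them. On each interval let $w$ be minus the mean of $h$. Then $w\to0$, and the integral of $h+w$ is eventually bounded by $2M$.

Returning to the original coordinates, we obtain a bounded $\Psi$ and a bounded piecewise continuous $U$ with
$$\dot\Psi=A\Psi+BU+P\Lambda+W',\qquad C\Psi+DU+Q\Lambda=0,\qquad W'(t)\to0.$$
When $D=0$, this step uses the bound on the derivative of $Q\Lambda$. Choose $K$ with $A+BK$ Hurwitz and set $\Gamma=(U-K\Psi)\Lambda^{-1}$. Then $\tilde x=x-\Psi\omega_0$ obeys $\dot{\tilde x}=(A+BK)\tilde x-W'\omega_0$, so $e=(C+DK)\tilde x\to0$. ∎

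*Remark 1:* If $\mathrm i\beta$ is an eigenvalue of $A_z$, multiplying (2) by an eigenvector shows that boundedness of $\Omega$ implies
$$\sup_{t\ge0}\Big\|\int_0^te^{-\mathrm i\beta\tau}\Lambda(\tau)\,d\tau\Big\|<\infty. \tag{6}$$
In turn, (6) implies $\beta\notin\mathcal R$. Boundedness of $\Omega$ is not necessary for solvability: for $\Lambda\equiv1$ it fails at every zero in the open right half-plane. We therefore do not use the necessity statement of [1, Theorem 3].

### B. General Bounded Generators

Assumption 1 alone says almost nothing about $\mathcal R$.

*Proposition 2:* Every symmetric $G_\delta$ set containing $0$ is the resonance set of a scalar generator satisfying Assumption 1.

*Proof:* Write the positive part of the set as $\bigcap_nO_n$, with $O_n\subset(0,\infty)$ open and decreasing. A *packet of level $n$* is a function $(n/\ell)\cos\gamma t$ on $[0,\ell)$, where $\ell\ge n$ is an integer, $\gamma$ is rational, and $[\gamma-n/\ell,\gamma+n/\ell]\subset O_n$. Let $\Lambda-2$ run through every packet infinitely often, with pauses whose lengths tend to infinity. Then $1\le\Lambda\le3$, so $0\in\mathcal R$.

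Fix $\beta>0$. A late window of fixed length meets at most one packet, and the constant $2$ contributes at most $4/\beta$ to the integral. Any subinterval of a packet of level $n$ contributes at most $n$. If $\beta\notin O_n$, it contributes at most
$$\frac n\ell\Big(\frac1{|\beta-\gamma|}+\frac1{\beta+\gamma}\Big)\le2.$$
Thus $\beta\notin O_m$ implies $N(\beta)\le4/\beta+\max\{2,m\}$.

If $\beta$ belongs to every $O_n$, fix $n$ and let $\ell\to\infty$ with $|\gamma-\beta|\le\ell^{-2}$. The modulus of the contribution of the whole packet tends to $n/2$. Hence $N(\beta)=\infty$. ∎

## IV. Zero–One Law

With finitely many modes, only the two extremes remain.

*Theorem 1:* Suppose Assumptions 1 and 2 hold.

(a) If the mode sequence is nearly periodic, then $\mathcal R$ is contained in finitely many arithmetic progressions.

(b) If it is not nearly periodic, then $|\mathbb R\setminus\mathcal R|=0$.

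(c) Condition (6) holds on a set of positive measure if and only if the mode sequence is eventually periodic.

*Proof of (a):* Let $p,d$ be as in Definition 2. For a word $w$ of $p$ modes, let $\lambda_w:[0,\tau_w]\to\mathbb R^{\nu\times\nu}$ be the transition obtained by running them in order. Put $J_w=\lambda_w(\tau_w)$ and $Y_w=\int_0^{\tau_w}e^{-\mathrm i\beta s}\lambda_w(s)\,ds$. Exclude the $\beta$ for which $e^{\mathrm i\beta\tau_w}$ is an eigenvalue of $J_w$ for some $w$. They form finitely many arithmetic progressions.

For any other $\beta$, the integral of $e^{-\mathrm i\beta t}\Lambda(t)$ over $k$ consecutive copies of $w$ starting at $t_j$ is a geometric sum, equal to
$$e^{-\mathrm i\beta t_j}\,Y_w\big(I-e^{-\mathrm i\beta\tau_w}J_w\big)^{-1}\big(\Lambda(t_j)-e^{-\mathrm ik\beta\tau_w}\Lambda(t_{j+kp})\big). \tag{7}$$
This is bounded independently of $j$ and $k$.

Fix $T$ and let $t$ be large. From $[t,t+T]$ remove the two end pieces and the at most $d$ mode intervals whose index is a defect. At most $d+1$ runs remain. Each consists of copies of one word, followed by fewer than $p$ modes. By (7), $N_T(\beta)$ is bounded independently of $T$.

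*Proof of (b):* Suppose $|\mathbb R\setminus\mathcal R|>0$. Then $N\le M$ on some compact set $E$ of positive measure and diameter less than one. We use Lemma 1 with this set and prove that $q$ is nearly periodic.

*Step 1: Limit signals.* Let $\mathcal H\subset\{1,\dots,r\}^{\mathbb Z}$ be the set of limit points of the shifted sequences $(q_{j+k})_k$ as $j\to\infty$. It is compact and invariant under the shift $\mathsf S$ and its inverse.

For $a\in\mathcal H$, run the modes of $a$ in both time directions, starting mode $a_0$ at time zero. This gives switching times $t_k(a)$ and a right-continuous $g_a:\mathbb R\to\mathbb R^{\nu\times\nu}$ with $g_a(0)=I$. On any compact interval, $g_a$ coincides with $\Lambda(t_j+\cdot)\Lambda(t_j)^{-1}$ for infinitely many $j$. Hence $\|g_a^{-1}\|\le\kappa^2$, and all entries of all the $g_a$ lie in $\mathcal B_{M'}$, where $M'=\max\{\kappa^2,\kappa M\}$.

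Since $g_{\mathsf S^ka}=g_a(t_k(a)+\cdot)\,g_a(t_k(a))^{-1}$, property 2 gives
$$g^\sharp_{\mathsf S^ka}(t)=g_a^\sharp(t_k(a)+t)\,g_a(t_k(a))^{-1}. \tag{8}$$
Let $\tau_*=\min_k\tau_k$ and define
$$\Phi(a)=\int_0^{\tau_*}\|g_a^\sharp(t)\|^2dt,\qquad\mathcal H_0=\{a\in\mathcal H:\Phi(a)=0\}.$$
Convergence in $\mathcal H$ implies pointwise convergence of the signals. So $\Phi$ is continuous, by properties 1 and 3 and dominated convergence. By analyticity, $\Phi(a)=0$ if and only if $g_a^\sharp\equiv0$. Therefore $\mathcal H_0$ is compact and, by (8), invariant under $\mathsf S^{\pm1}$.

*Step 2: The sequences in $\mathcal H_0$ have a common period.* Let $a,b\in\mathcal H_0$ agree at all negative indices. Then $g_a-g_b$ vanishes for negative times, and $(g_a-g_b)^\sharp=0$. Property 4 and right-continuity give $g_a=g_b$ everywhere. Since the modes are distinguishable, $a_0=b_0$.

It follows that, for some $m$, the block $(a_{-m},\dots,a_{-1})$ determines $a_0$ on $\mathcal H_0$. Otherwise there would be pairs that agree on longer and longer pasts and differ at index zero, and a limit of these pairs would contradict the previous paragraph.

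The successive $m$-blocks of any $a\in\mathcal H_0$ thus form a two-sided orbit of a fixed map on a finite set. Such an orbit lies on a cycle. So there is $p\ge1$ such that every element of $\mathcal H_0$ is $p$-periodic.

*Step 3: Counting defects.* The set $\{a\in\mathcal H:a_p\ne a_0\}$ is compact and disjoint from $\mathcal H_0$. Hence $\Phi\ge\delta$ on it, for some $\delta>0$. By (8), each $p$-defect $k$ of a sequence $a\in\mathcal H$ gives
$$\int_{t_k(a)}^{t_k(a)+\tau_*}\|g_a^\sharp(t)\|^2dt\ge\delta\kappa^{-4}.$$
These intervals do not overlap. By property 1, the integral over $\mathbb R$ is at most $(8\nu M')^2$. Thus no $a\in\mathcal H$ has more than $d=(8\nu M')^2\kappa^4/\delta$ defects.

If infinitely many windows of $q$ of one fixed length contained more than $d$ defects, a limit point would belong to $\mathcal H$ and have more than $d$ defects. Hence $q$ is nearly periodic.

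*Proof of (c):* Sufficiency follows from (7). For necessity, choose $E$ as above, on which (6) holds uniformly. Then $N$ is bounded on $E$, so Steps 1 and 2 apply.

Extend $\Lambda$ by zero to negative times. The functions $\Lambda(t_j+\cdot)\Lambda(t_j)^{-1}$ then have their entries in one class $\mathcal B_{M''}$, and each $g_a$ is a pointwise limit of a subsequence of them. Along that subsequence, properties 1–3 give
$$g_a^\sharp(t)=\lim\Lambda^\sharp(t_j+t)\Lambda(t_j)^{-1}=0.$$
So $\mathcal H=\mathcal H_0$. No limit point of $q$ has a $p$-defect, and therefore $q$ has only finitely many. ∎

Together with Proposition 1(i), the theorem gives the following limit on regulation.

*Corollary 1:* Suppose Assumptions 1 and 2 hold and the mode sequence is not nearly periodic. There is a null set $\mathcal Z$, depending only on $\Lambda$, with the following property. If the plant has a zero $\mathrm i\beta$ with $\beta\notin\mathcal Z$, then for each $Q$ it fails to be regulable for all $P$ outside a proper affine subspace.

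*Remark 2:* The obstruction persists for diverging generators $\rho(t)\Lambda(t)$ with linear or exponential envelope. For these, the regulators of [1] give $x=O(\rho)$.

If $\rho=1+t$, divide (4) by $\rho$. The extra term $vx/\rho^2$ tends to zero. So in the situation of Corollary 1, one cannot have $x=O(\rho)$ and $e=o(\rho)$ for all $\omega_0$.

If $\rho=e^{\gamma t}$ with $\gamma>0$, consider a zero $z=\gamma+\mathrm i\beta$ and multiply (4) by $e^{-zt}$. A bounded error with $x=O(\rho)$ then forces (6) for $(vP+Q)\Lambda$. By Theorem 1(c), almost every point of the line $\operatorname{Re}z=\gamma$ obstructs regulation for generic $P$, unless the mode sequence is eventually periodic.

## V. Exceptional Frequencies

We now ask how large the null set in Corollary 1 can be. A multilevel pulse train has *positive entropy* if the number of words of length $n$ that occur infinitely often in $(y_j)$ grows exponentially with $n$. Its mode sequence is then not nearly periodic, since Definition 2 allows only $O(n^d)$ such words.

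A nonempty compact set $\mathcal K\subset(0,\pi)$ is a *Beurling–Carleson set* if
$$|\mathcal K|=0\qquad\text{and}\qquad\sum_I|I|\log\frac1{|I|}<\infty,$$
where $I$ runs over the components of $(0,\pi)\setminus\mathcal K$.

*Theorem 2:* Let $\mathcal K\subset(0,\pi)$ be nonempty and compact. There is a multilevel pulse train of positive entropy with $\sup_{\mathcal K}N<\infty$ if and only if $\mathcal K$ is a Beurling–Carleson set. The number of levels may depend on $\mathcal K$.

*Proof:* The integral of $e^{-\mathrm i\beta t}\Lambda(t)$ between two integers equals the corresponding sum of $y_je^{-\mathrm i\beta j}$ times a factor of modulus $|2\sin(\beta/2)/\beta|$. On $(0,\pi)$ this modulus lies between $2/\pi$ and $1$, so we may work with sums.

*Necessity:* The two-sided limit points of $(y_j)$ form a shift space of positive topological entropy. By the variational principle [14], it carries a stationary process $(Y_j)$ such that $Y_0$ has positive conditional entropy given the past. In particular, $Y_0$ is not in the closed linear span of the past.

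Let $\mu$ be the spectral measure, so that $\mathbb E[Y_jY_0]=\int e^{\mathrm ij\phi}d\mu(\phi)$, and let $f$ be the density of its absolutely continuous part. The Szegő–Kolmogorov theorem [15] states that the linear prediction error is positive if and only if $\log f$ is integrable. Hence $\log f$ is integrable.

By hypothesis there is $M$ such that, for all $n$ and all $\beta\in\mathcal K$,
$$\int\frac{\sin^2(n(\phi-\beta)/2)}{\sin^2((\phi-\beta)/2)}\,d\mu(\phi)=\mathbb E\Big|\sum_{j=0}^{n-1}Y_je^{-\mathrm i\beta j}\Big|^2\le M^2. \tag{9}$$
The kernel is at least $(2n/\pi)^2$ when $|\phi-\beta|\le\pi/n$. Taking $n=\lfloor\pi/\delta\rfloor$ gives
$$\mu([\beta-\delta,\beta+\delta])\le M^2\delta^2,\qquad\beta\in\mathcal K,\quad0<\delta\le\pi.$$
By Lebesgue differentiation, $f=0$ almost everywhere on $\mathcal K$. Hence $|\mathcal K|=0$.

Each component $I$ has an endpoint in $\mathcal K$, so $\int_If\le M^2|I|^2$. Jensen's inequality gives $\int_I\log f\le|I|\log(M^2|I|)$. Summing over $I$,
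$$\sum_I|I|\log\frac1{|I|}\le2\pi\log M-\int_0^\pi\log f<\infty.$$

*Sufficiency:* Every Beurling–Carleson subset of the unit circle is the zero set of a function that is analytic in the disc and smooth on its closure [16], [17]. Let $H_0$ be such a function for $\{e^{-\mathrm i\beta}:\beta\in\mathcal K\}$, and put
$$H(z)=\frac{H_0(z)\overline{H_0(\bar z)}}{|H_0(0)|^2}=\sum_{k\ge0}h_kz^k.$$
The $h_k$ are real, $h_0=1$ and $\sum k|h_k|<\infty$.

We use $H$ as the filter of a noise-shaping quantiser, as in sigma–delta modulation. Let $(b_j)$ be a binary sequence containing every finite word infinitely often. Recursively, let $c_j$ be an integer of parity $b_j$ nearest to $\sum_{k=1}^jh_k\eta_{j-k}$, and set
$$\eta_j=c_j-\sum_{k=1}^jh_k\eta_{j-k}.$$
Then $|\eta_j|\le1$ and $c_j=\sum_{k=0}^jh_k\eta_{j-k}$. So $c_j$ takes finitely many values, and its parities give it positive entropy. Whenever $|z|=1$ and $H(z)=0$,
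$$\Big|\sum_{j=0}^{n-1}c_jz^j\Big|=\Big|\sum_{m=0}^{n-1}\eta_mz^m\sum_{k\ge n-m}h_kz^k\Big|\le\sum_kk|h_k|.$$
Take $y_j=c_j+c$ with a constant $c>\sum|h_k|$. The offset contributes at most $c/\sin(\beta/2)$ to the sums, which is bounded on $\mathcal K$. ∎

*Remark 3:* Consider the symmetric Cantor set whose $n$-th generation consists of $2^n$ intervals of length $2^{-n}(n+1)^{-2}$. It has Hausdorff dimension one. The gaps created at generation $n$ contribute $O(n^{-2})$ to the sum above, so it is a Beurling–Carleson set. Hence the null set in Theorem 1(b) can have dimension one. For nulls at rational submultiples of the symbol frequency, bounded running sums are a standard tool in coding [18].

Positive entropy also gives a quantitative form of Corollary 1.

*Corollary 2:* Let $\Lambda$ be a multilevel pulse train of positive entropy, and let $\omega_0\ne0$. For almost every $\beta$ the following holds. If the plant has the zero $\mathrm i\beta$ and $vP+Q\neq0$, there is $c>0$ such that every trajectory with bounded state satisfies $\bar e\ge c/(1+\bar x)$.

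*Proof:* As above, $f>0$ almost everywhere. By the Fejér–Lebesgue theorem, the integral in (9) divided by $n$ tends to $2\pi f(\beta)$ for almost every $\beta$. For such $\beta$, (5) gives $c_1\sqrt n\le2\|v\|\bar x+n\bar e$ for all $n\ge n_0$, with $c_1>0$ and $n_0$ independent of the trajectory. Take the least $n\ge n_0$ with $c_1\sqrt n\ge4\|v\|\bar x$. Then $\bar e\ge c_1/(2\sqrt n)$ and $\sqrt n=O(1+\bar x)$. ∎

## VI. Illustrative Example

A voltage source $u$ drives a resistor $R$ in series with a parallel tank of inductance $L_t$ and capacitance $C_t$. The source current must track a scalar reference $\omega$. With tank voltage $x_1$ and inductor current $x_2$,
$$C_t\dot x_1=\frac{u-x_1}R-x_2,\qquad L_t\dot x_2=x_1,\qquad e=\frac{u-x_1}R-\omega.$$
The plant is stable, with $D=1/R$, $P=0$ and $Q=-1$. Its zeros are $\pm\mathrm i\beta_0$, where $\beta_0=(L_tC_t)^{-1/2}$. By Proposition 1, the full-information problem is solvable if $\beta_0\notin\mathcal R$, and the circuit is not regulable otherwise.

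*An analogue square wave.* Fix $0<\varepsilon<1$ and let $b(z)=(z+\varepsilon)/(1+\varepsilon z)$. Define a continuous phase $\theta$ and the generator by
$$e^{\mathrm i\theta(t)}=e^{\mathrm i\sqrt2\,t}\,b(e^{\mathrm it}),\qquad\Lambda(t)=2+\sqcap(\theta(t)).$$
This use of an inner function follows the crystalline measures of Kurasov and Sarnak [19]. Since $\dot\theta=\sqrt2+(1-\varepsilon^2)/|1+\varepsilon e^{\mathrm it}|^2$, the dwell times are almost constant for small $\varepsilon$.

Write $b(z)^k=\sum_{m\ge0}c_{km}z^m$. Because $|b|=1$ on the circle, $\sum_m|c_{km}|^2=1$. The Fourier series of $\sqcap$ has uniformly bounded partial sums and gives, almost everywhere,
$$\Lambda(t)=2+\frac4\pi\sum_{k\ge1\text{ odd}}\frac1k\sum_{m\ge0}c_{km}\sin\big((k\sqrt2+m)t\big).$$
The set $\mathcal F=\{0\}\cup\{\pm(k\sqrt2+m):k\ge1\text{ odd},\ m\ge0\}$ has finitely many points in every bounded interval. For $\beta\notin\mathcal F$, the Cauchy–Schwarz inequality bounds the contribution of the $k$-th term to the integral in (6) by
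$$\frac8{\pi k}\Big(\sum_{m\ge0}\big(k\sqrt2+m-|\beta|\big)^{-2}\Big)^{1/2}=O(k^{-3/2}).$$
Thus (6) holds and $\mathcal R\subset\mathcal F$. The wave is not periodic, because the incommensurate frequencies $\sqrt2$ and $\sqrt2+1$ have the nonzero coefficients $c_{10}=\varepsilon$ and $c_{11}=1-\varepsilon^2$. The circuit can track it for all but isolated values of $\beta_0$.

*The same wave after sampling.* Let $h>0$ be rational and put $\Lambda_h(t)=\Lambda(h\lfloor t/h\rfloor)$. Assumption 2 holds, and the mode at step $j$ is identified by the ratio $\Lambda((j+1)h)/\Lambda(jh)$.

We have $\Lambda(jh)=F(j\vartheta)$, where $\vartheta=(h,\sqrt2h)$ and $F(\phi_1,\phi_2)=2+\sqcap(\phi_2+\arg b(e^{\mathrm i\phi_1}))$ on the torus. The numbers $h$, $\sqrt2h$ and $2\pi$ are rationally independent. So translation by $p\vartheta$ is ergodic and minimal for every $p\ge1$.

The ratio $\psi=F(\cdot+\vartheta)/F$ is locally constant outside a closed null set. It is not almost everywhere constant: $\log\psi$ has mean zero, so the constant would be $1$, and ergodicity would make $F$ constant. Hence, for each $p$, $\psi(\cdot+p\vartheta)\ne\psi$ on a nonempty open set. The orbit $j\vartheta$ visits that set with bounded gaps, so the mode sequence is not nearly periodic.

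By Theorem 1, for almost every $\beta_0$ no input makes the circuit track the sampled wave with a bounded state, however small $h$ is.

A leakage conductance $g>0$ across the tank makes the circuit minimum phase. A trajectory of the lossy circuit is a trajectory of the lossless one with input $u-Rgx_1$ and error $e-gx_1$. If $e\to0$, then (5) gives $|\omega_0|N_T(\beta_0)\le(2\|v\|+Tg)\bar x$ for every $T$. So, for almost every $\beta_0$ and every $\omega_0\neq0$, the state amplitude needed to track the sampled wave tends to infinity as $g\to0$.

## VII. Conclusion

For generators that are bounded with bounded inverse, and under the relative-degree conditions of Proposition 1, the minimum-phase test of [1] for the full-information problem can be relaxed to the absence of imaginary-axis zeros. For finite-mode generators, it can be extended to a set of imaginary zeros of positive measure exactly when the switching is nearly periodic. For pulse trains of positive entropy, the compact subsets of $(0,\pi)$ on which uniform non-resonance is attainable are exactly the Beurling–Carleson sets. We have not determined the corresponding sets for signals of zero entropy, or for signals restricted to two levels.

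## Appendix: Proof of Lemma 1

We use three classical facts about a bounded analytic function on a Jordan domain with rectifiable boundary [20, Chapter 10]. It has non-tangential limits almost everywhere on the boundary. These limits satisfy Cauchy's integral theorem. They vanish on a set of positive length only if the function is identically zero.

Let $g\in\mathcal B_M$ and define
$$F_+(s)=\int_0^\infty e^{-st}g(t)\,dt\quad(\operatorname{Re}s>0),\qquad F_-(s)=\int_{-\infty}^0e^{-st}g(t)\,dt\quad(\operatorname{Re}s<0).$$
For $\beta\in E$, integration by parts against the primitive of $e^{-\mathrm i\beta t}g(t)$ gives
$$|F_+(s)|\le M\,\frac{|s-\mathrm i\beta|}{\operatorname{Re}s}. \tag{10}$$
Consider the sawtooth domain
$$\mathcal G=\{\alpha+\mathrm i\beta:\operatorname{dist}(\beta,E)<\alpha<1\}.$$
Since $E$ has diameter less than one, $\mathcal G$ is a Jordan domain bounded by a Lipschitz graph and a segment. Its boundary meets the imaginary axis exactly in $\mathrm iE$. By (10), $|F_+|\le\sqrt2M$ on $\overline{\mathcal G}\setminus\mathrm iE$. The same bound holds for $F_-$ on the mirror image of this set.

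Let $f_\pm(\beta)$ be the boundary values of $F_\pm$ at $\mathrm i\beta$, which exist for almost every $\beta\in E$. Define
$$g^\sharp(t)=\int_E\big(f_+(\beta)+f_-(\beta)\big)e^{\mathrm i\beta t}\,d\beta.$$
This map is linear.

*Property 1.* We have $|f_++f_-|\le2\sqrt2M$, and $E$ is compact with $|E|<1$. This gives analyticity and the uniform bound. Plancherel's theorem gives the $L^2$ bound $4\sqrt\pi M\le8M$, and the Riemann–Lebesgue lemma gives the decay.

*Property 2.* Replacing $g$ by $g(\cdot+t')$ replaces $F_\pm(s)$ by $e^{st'}(F_\pm(s)\mp\Theta(s))$, where $\Theta(s)=\int_0^{t'}e^{-st}g(t)\,dt$ is entire. Hence $f_++f_-$ is multiplied by $e^{\mathrm i\beta t'}$.

*Property 3.* Parametrise the graph by $s(\beta)=\operatorname{dist}(\beta,E)+\mathrm i\beta$. Then $s'(\beta)=\mathrm i$ for almost every $\beta\in E$. With $\partial\mathcal G$ positively oriented, Cauchy's theorem for $F_+(s)e^{st}$ gives
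$$\mathrm i\int_Ef_+(\beta)e^{\mathrm i\beta t}\,d\beta=\int_{\partial\mathcal G\setminus\mathrm iE}F_+(s)e^{st}\,ds.$$
Every point on the right-hand side has $\operatorname{Re}s>0$. At such points the transforms of $g_n$ converge to that of $g$, and they are bounded by $\sqrt2M$. The integrals therefore converge, by dominated convergence. The same argument applies to $f_-$.

*Property 4.* If $g^\sharp=0$, then $f_++f_-=0$ almost everywhere on $E$. If also $g=0$ on $(-\infty,0)$, then $f_-=0$. So the boundary values of $F_+$ vanish on a set of positive length, and $F_+\equiv0$. Uniqueness of the Laplace transform gives $g=0$ almost everywhere. ∎
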